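# Cluster and Correct: Optimal Structured Compression of Multi-Output ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the compression theorem of TropNNC (Fotopoulos, Maragos and Misiakos, 2024) and show that the new bound has optimal order. Consider a ReLU layer with $d$ inputs and $m$ outputs whose neurons are grouped into $K$ clusters. We define a clustering cost $W$ that never exceeds the TropNNC bound. We prove that $t$ further neurons reduce the uniform $\ell_1$ error from $W$ to
$$C\min\{t^{-1/d},\ \sqrt{m+d}\;t^{-1/2-1/(2d)}\}\,W,$$
where $C$ is absolute. No data and no assumptions on the weights are needed. For each fixed $d$ and each $1\le p<\infty$, we then determine the order of the worst-case $\ell_p$ error at width $N$, for all $m$ and $N$. In $\ell_1$ it is $\min\{N^{-2/d},\sqrt m\,N^{-1/2-3/(2d)}\}$. In $\ell_2$ the optimal single-output rate holds for any number of outputs.

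## 1 Introduction

Structured compression replaces a hidden layer by a narrower one. When no data are available, a natural guarantee is an error bound that holds for every input and depends only on the weights.

Tropical geometry turns this into a question about zonotopes (Zhang et al., 2018; Misiakos et al., 2022). With several outputs, many zonotopes must be approximated using one common set of directions. Fotopoulos et al. (2024) call this *simultaneous zonotope approximation*. Their algorithm, TropNNC, merges clusters of neurons, and their bound adds up the displacements of the individual neurons. We show that these errors can be made to cancel, for all inputs and outputs at once, and we determine how much cancellation is possible.

**Contributions.**

- We bound the error of merging by a cost $W$ that is at most the TropNNC bound on every network (Proposition 2).
- We prove that $t$ additional neurons shrink this bound by a power of $t$, for every network, clustering and output norm (Theorem 4). A sampling algorithm achieves the same order of gain when $t\le 2^d$ (Theorem 3).
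- We find the optimal worst-case error for every number of outputs, with no logarithmic gap (Theorem 5). The lower bound allows arbitrary weights, and it shows that the gain in Theorem 4 is optimal for fixed $d$ (Corollary 6).
- We show that, at equal width, neither the clustering cost nor the sum of Hausdorff distances can certify these rates in general (Proposition 7).

All proofs are in the appendix.

## 2 Related Work

The closest results are the clustering bounds of Misiakos et al. (2022), TropNNC, and its successor TROPICS (Vossos and Maragos, 2026). The merging term of the TROPICS bound is a clustering cost in the sense of Definition 1, so Theorem 4 improves it too. The width-independent bounds of Wang et al. (2026) require analytic activations and do not cover ReLU.

For one output, compression amounts to approximating zonoids by zonotopes (Bach, 2017). In $\mathbb R^{d+1}$ the optimal rate is $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain et al. (1989), and the upper bound to Bourgain and Lindenstrauss (1988), Matoušek (1996) and, in final form, Siegel (2025). In high dimension, Reis and Rothvoss (2026) reach relative error $\varepsilon$ with $O(d\varepsilon^{-2}\log(1/\varepsilon))$ generators. These results concern a single zonotope, and their rates do not improve when its generators are clustered. For vector outputs, Korolev (2022) and Shenouda et al. (2024) obtain Monte Carlo rates in integral norms. We know of no earlier sharp uniform rate with a growing number of outputs. We claim no new worst-case rate for $m=1$.

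Several of our tools are borrowed. Sampling relative to a partition goes back to Makovoz (1996) and Klusowski and Barron (2018). Reproducing the linear part on each cell, so that only cells cut by a hyperplane contribute, is an idea of Bourgain and Lindenstrauss. Its combination with chaining and repeated partial coloring follows Matoušek and Siegel. We use the reweighting method of Chazelle and Welzl (1989) and the partial coloring argument of Gluskin (1989) and Giannopoulos (1997). The lower bound uses Radon inversion, as in Ongie et al. (2020), and a volume estimate in the manner of Gluskin and of Ball and Pajor (1990).

## 3 Zonotopes of Neural Networks

**Networks.** Let $\sigma(s)=\max\{s,0\}$, let $|\cdot|$ be the Euclidean norm, and put $\hat x=(x,1)$ for $x\in\mathbb R^d$. A network of width $n$ is a function
$$v(x)=\sum_{i=1}^n c_i\,\sigma(\langle w_i,\hat x\rangle),\qquad w_i\in\mathbb R^{d+1},\quad c_i=(c_{1i},\dots,c_{mi})\in\mathbb R^m .$$
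Given a norm $\|\cdot\|$ on $\mathbb R^m$, set
$$\operatorname{err}(v,\tilde v)=\sup_{x\in\mathbb R^d}\frac{\|v(x)-\tilde v(x)\|}{|\hat x|}=\sup_{r\ge0}\frac1{\sqrt{r^2+1}}\max_{|x|\le r}\|v(x)-\tilde v(x)\| .$$
We write $\operatorname{err}_p$ when the norm is $\ell_p$. The TropNNC bounds hold for all radii $r$, so they are exactly bounds on $\operatorname{err}_1$.

**Zonotopes.** Let $P_j$ and $Q_j$ be the Minkowski sums of the segments $[0,|c_{ji}|w_i]$ over $c_{ji}>0$ and over $c_{ji}<0$. Then $v_j(x)$ is the difference of their support functions at $\hat x$. The analysis of TropNNC rests on the inequality
$$\operatorname{err}_1(v,\tilde v)\le\sum_{j=1}^m\big(H(P_j,\tilde P_j)+H(Q_j,\tilde Q_j)\big),\tag{1}$$
where $H$ is the Hausdorff distance.

**Output norms.** Throughout, $g_1,g_2,\dots$ are independent standard Gaussians. A norm has *type* $\tau\in(1,2]$ with constant $T\ge1$ if
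$$\mathbb E\Big\|\sum_i g_ic_i\Big\|\le T\Big(\sum_i\|c_i\|^\tau\Big)^{1/\tau}$$
for all finite families $(c_i)$. We use three standard examples:

- For $1\le p\le2$, $\ell_p^m$ has type 2 with $T=m^{1/p-1/2}$.
- For $1<p\le 2$, it has type $p$ with $T=1$.
- For $2\le p<\infty$, it has type 2 with $T=\sqrt p$.

The symbols $C$, $\lesssim$ and $\asymp$ refer to absolute constants, unless subscripts show a dependence.

## 4 Approximation based on clustering cost

**Definition 1 (Clustering cost).** A *$K$-clustering* consists of $K$ centers in $\mathbb R^{d+1}$ and, for each neuron $i$, a nonnegative multiple $\bar w_i$ of one of the centers. Its *cost* and its *merged network* are
$$W=\sum_{i=1}^n\|c_i\|\,|w_i-\bar w_i|,\qquad \bar v(x)=\sum_{i=1}^n c_i\,\sigma(\langle\bar w_i,\hat x\rangle).$$

By homogeneity of $\sigma$, the network $\bar v$ has width at most $K$. Taking $\bar w_i=0$ prunes neuron $i$.

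We recall the multi-output bound of Fotopoulos et al. (2024, Theorem 6), with the quantities as defined in its proof. Let $(\tilde w_k,\tilde c_k)$ represent cluster $k$, and let $k(i)$ be the cluster of neuron $i$. The *null* neurons of output $j$ form the set $N_j=\{i:\tilde c_{jk(i)}c_{ji}\le0\}$. Let $I_{jk}$ be the remaining neurons of cluster $k$, let $N_{\min}=\min|I_{jk}|$, and let $\mu_{jk}$ be the mean of $c_{ji}w_i$ over $I_{jk}$. Put
$$l_{jk}=\tilde c_{jk}\tilde w_k-|I_{jk}|\mu_{jk},\qquad \epsilon_{ji}=\mu_{jk(i)}-c_{ji}w_i,$$
and $l_k^2=\sum_j|l_{jk}|^2$, $E_i^2=\sum_j|\epsilon_{ji}|^2$. Their bound on $\operatorname{err}_1$ is
$$S=\sqrt m\sum_{i=1}^n\min\Big\{|c_i||w_i|,\ \frac{l_{k(i)}}{N_{\min}}+E_i\Big\}+\sum_{j=1}^m\sum_{i\in N_j}|c_{ji}||w_i| .$$
Their single-output bound is $S=\sum_i\min\{|c_iw_i|,\delta_{\max}\}$, where $\delta_{\max}$ bounds the distance of each generator $|c_i|w_i$ from its cluster mean.

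**Proposition 2.** *Every clustering satisfies $\operatorname{err}(v,\bar v)\le W$. For the $\ell_1$ norm, the representatives of TropNNC are the centers of a $K$-clustering with $W\le S$, in both the single-output and the multi-output case.*

Every $\ell_1$ bound below can therefore be read with $S$ in place of $W$.

## 5 Compression Algorithm

We keep the merged network and spend $t$ further neurons on the residual $v-\bar v$.

### 5.1 Non-iterative correction

The first algorithm samples neurons in proportion to their share of the cost.

> **Algorithm 1: Correction by sampling**
>
> 1. Compute $W_i=\|c_i\||w_i-\bar w_i|$. If $W=0$, return $\bar v$.
> 2. Draw $i_1,\dots,i_t$ independently with probabilities $W_i/W$.
> 3. Return
> $$\tilde v(x)=\bar v(x)+\frac Wt\sum_{l=1}^t\frac{c_{i_l}}{W_{i_l}}\big[\sigma(\langle w_{i_l},\hat x\rangle)-\sigma(\langle\bar w_{i_l},\hat x\rangle)\big].$$

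The subtracted terms only change the output weights of the centers, so the width is at most $K+t$.

**Theorem 3.** *If the norm has type $\tau$ with constant $T$, then Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}(v,\tilde v)\le C\,\frac{T\,t^{1/\tau}+\sqrt{\min\{K,d\}\,t}}{t}\,W .$$

In $\ell_2$ the factor is $C\sqrt{\min\{K,d\}/t}$, whatever the original width and the number of outputs.

### 5.2 Iterative correction

A *gate* is a vector $\omega\in\mathbb R^{d+1}$, and its value at $x$ is $\chi_\omega(x)=\mathbf 1[\langle\omega,\hat x\rangle>0]$. Moving each $\bar w_i$ to $w_i$ along a segment expresses the residual as an average of gated linear maps. Each gate can be compared with a *leader* in such a way that, at any input, few gates disagree with their leaders. Only these disagreements need to be sparsified.

> **Algorithm 2: Correction by partial coloring**
>
> 1. Approximate $v-\bar v$ by an average of gated rank-one maps (Lemma A.2).
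> 2. Split the gates into about $t/(Cd)$ groups, each with a leader (Lemma A.3).
> 3. Keep the leaders' contribution exactly. Repeatedly delete some disagreement terms and double others, until at most $t/4$ remain (Lemma A.4).
> 4. Realize the surviving gates by differences of ReLU neurons, and add $\bar v$ (Lemma A.5).

For small $t$ we use Algorithm 1 or $\bar v$ instead. This gives our main result.

**Theorem 4.** *Let $v$ be any network, with any $K$-clustering of cost $W$. Let $t\ge1$ be an integer and put $\kappa=t^{1-1/d}$. If the norm has type $\tau$ with constant $T$, there is a network $\tilde v$ of width at most $K+t$ such that*
$$\operatorname{err}(v,\tilde v)\le\min\Big\{1,\ \ C\,\frac\kappa t,\ \ C_\tau\,\frac{T\kappa^{1/\tau}+\sqrt{d\kappa}}{t}\Big\}\,W .$$
*In particular, with $W$ measured in the corresponding norm, one can achieve*
$$\operatorname{err}_1\le C\min\{t^{-1/d},\sqrt{m+d}\;t^{-\frac12-\frac1{2d}}\}\,W,\qquad \operatorname{err}_2\le C\sqrt d\;t^{-\frac12-\frac1{2d}}\,W .$$

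By Proposition 2, the first term of the minimum, which needs no extra neurons, already gives the TropNNC guarantee. For $1\le p<\infty$, the type constants of Section 3 give
$$\operatorname{err}_p(v,\tilde v)\lesssim_{d,p}\Gamma_p(t)\,W,\qquad \Gamma_p(t):=t^{-\frac12-\frac1{2d}}\min\{m,t^{1-1/d}\}^{\max\{\frac1p-\frac12,\,0\}} .\tag{2}$$

### 5.3 Optimality

Let $V_p=\sum_i\|c_i\|_p|w_i|$. Thus $V_1$ is the total length of the generators of all the zonotopes $P_j,Q_j$. Define
$$\mathcal E_p(d,m,N)=\sup_{v:\ V_p\le1}\ \ \inf_{\tilde v\text{ of width}\le N}\operatorname{err}_p(v,\tilde v).$$
The width of $v$ and the weights of $\tilde v$ are unrestricted.

**Theorem 5.** *For all integers $d,m,N\ge1$ and all $1\le p<\infty$,*
$$\mathcal E_p(d,m,N)\asymp_{d,p}N^{-\frac12-\frac3{2d}}\,\min\{m,N^{1-1/d}\}^{\max\{\frac1p-\frac12,\,0\}} .$$

For $p\ge2$, additional outputs do not change the rate. For $p=1$, the error grows like $\sqrt m$ until $m\approx N^{1-1/d}$ and then stays at $N^{-2/d}$.

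**Corollary 6.** *For all $m$ and $t$, the factor $\Gamma_p(t)$ in (2) is optimal up to a constant depending on $d$ and $p$, already for $K=t$.*

The next statement compares these rates with the earlier methods at the same total width.

**Proposition 7.** *For every $m$ there is a network with $V_1=1$ all of whose $N$-clusterings have $\ell_1$ cost $W\gtrsim_dN^{-1/d}$. For $m=2N$ there is a network with $V_1=1$ for which the right side of (1) is $\gtrsim_dN^{-1/d}$ for every $\tilde v$ of width $N$.*

For fixed $d$ and $V_1=1$, the worst-case guarantees are as follows.

| Method | Bound on $\operatorname{err}_1$ at width $N$ |
|---|---|
| TropNNC, or any clustering cost | at best $N^{-1/d}$ |
| Siegel (2025), applied to each output, $N\gtrsim m$ | $m^{\frac12+\frac3{2d}}N^{-\frac12-\frac3{2d}}$ |
| Theorem 5 (optimal) | $\min\{N^{-2/d},\ m^{\frac12}N^{-\frac12-\frac3{2d}}\}$ |

## 6 Conclusion

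The error left by merging neurons can itself be compressed. Doing so improves the TropNNC bound by a power of the number of added neurons, on every network. For each fixed input dimension, it also gives the optimal order of error for any number of outputs.

## A Appendix

### Limitations

The results concern one hidden layer, and we report no experiments. Algorithm 1 is efficient, but Algorithm 2 is an existence argument. It uses nearly parallel neurons with large output weights, so, unlike Siegel's scalar theorem, it does not control the size of the weights. We do not determine the optimal dependence on $d$. The lower bounds concern guarantees valid for all radii at once, and we do not prove them on a single fixed ball.

### A.1 Background

**VC classes.** If $f_0$ is a fixed function and $\mathcal F$ is a $k$-dimensional space of functions, the sets $\{f_0+f>0\}$, $f\in\mathcal F$, have VC dimension at most $k$ (Wenocur and Dudley, 1981). A class of VC dimension at most $k$, where $k\ge1$, has the following properties:

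- It has at most $(n+1)^k$ traces on $n$ points (Sauer–Shelah).
- For any probability measure $\mu$ and $0<\varepsilon\le1$, it contains an $\varepsilon$-net for the distance $\mu(A\triangle A')$ of size at most $e(k+1)(2e/\varepsilon)^k\le(30/\varepsilon)^k$ (Haussler, 1995).
- On $t$ points, $\mathbb E\sup_A\sum_{l\in A}g_l\lesssim\sqrt{kt}$. This follows from the previous bound and Dudley's entropy integral.

For gates, this has two consequences.

**(H1)** The sets $\{\omega:\chi_\omega(x)=1\}$, indexed by $x\in\mathbb R^d$, have VC dimension at most $d$. They have $\varepsilon$-nets of size at most $(30/\varepsilon)^d$.

**(H2)** The sets $\{x:\chi_\omega(x)=1\}$, indexed by $\omega$, have $\varepsilon$-nets of size at most $(90/\varepsilon)^d$. Indeed, rescaling the last coordinate of $\omega$ to $-1$, $0$ or $1$ splits them into three classes of VC dimension at most $d$.

**Gaussian measure.** We use symmetrization, Gaussian concentration and the Sudakov–Fernique inequality in their standard forms (Vershynin, 2018). Royen (2014) proved that the standard Gaussian measure satisfies $\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$ for closed symmetric convex sets. Since $1-u\ge e^{-2u}$ on $[0,\frac12]$, we obtain:

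**(G)** If countably many closed symmetric convex sets have measures at least $1-u_i$, with $0\le u_i\le\frac12$, then their intersection has measure at least $\exp(-2\sum_i u_i)$.

**Atoms.** Matrices carry the norm $\|M\|=\sup_{|z|\le1}\|Mz\|$. An *atom* is a matrix $cu^T$ with $\|c\|\le1$ and $|u|\le1$.

**Lemma A.1.** *For atoms $M_l$, a real vector $f$ and $\beta\ge0$,*
$$\mathbb P\Big(\Big\|\sum_l g_lf_lM_l\Big\|>3T\|f\|_\tau+\beta|f|\Big)\le e^{-\beta^2/2}.$$

*Proof.* Write $M_l=c_lu_l^T$. The norm is the supremum of $\sum_l g_lf_l\,\phi(c_l)\langle u_l,z\rangle$ over $\phi$ in the dual unit ball and $|z|\le1$. We have
$$|\phi(c_l)\langle u_l,z\rangle-\phi'(c_l)\langle u_l,z'\rangle|\le|(\phi-\phi')(c_l)|+|\langle u_l,z-z'\rangle| .$$
By Sudakov–Fernique, the mean of the norm is at most
$$\sqrt2\Big(\mathbb E\Big\|\sum g_lf_lc_l\Big\|+\mathbb E\Big|\sum g_lf_lu_l\Big|\Big)\le\sqrt2\,(T\|f\|_\tau+|f|)\le3T\|f\|_\tau .$$
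The norm is an $|f|$-Lipschitz function of $g$, so concentration finishes the proof. ∎

### A.2 Proofs of Proposition 2 and Theorem 3

*Proof (Proposition 2).* The first claim holds because $\sigma$ is 1-Lipschitz.

For the second, let $\bar w_i$ be the point of the ray $\mathbb R_{\ge0}\tilde w_{k(i)}$ nearest to $w_i$, and put $\delta_i=|w_i-\bar w_i|\le|w_i|$. Then $W=\sum_{i,j}|c_{ji}|\delta_i$. The pairs with $i\in N_j$ contribute at most the last term of $S$.

If $i\notin N_j$ and $k=k(i)$, then $\tilde c_{jk}/c_{ji}>0$. Hence
$$|c_{ji}|\delta_i\le\Big|c_{ji}w_i-\frac{\tilde c_{jk}\tilde w_k}{|I_{jk}|}\Big|\le|\epsilon_{ji}|+\frac{|l_{jk}|}{N_{\min}} .$$
By Cauchy–Schwarz, the sum over these $j$ is at most $\sqrt m\,(E_i+l_k/N_{\min})$. It is also at most $\sqrt m\,|c_i||w_i|$. Thus $W\le S$.

In the single-output algorithm the ray contains the cluster mean, so $|c_i|\delta_i\le\min\{|c_iw_i|,\delta_{\max}\}$. ∎

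*Proof (Theorem 3).* Discard the indices with $W_i=0$. Put $\Delta_i=w_i-\bar w_i$, $u_i=\Delta_i/|\Delta_i|$, $c_i'=c_i/\|c_i\|$ and $z=\hat x/|\hat x|$. Let $\beta_i(z)$ be $\langle\bar w_i,z\rangle/|\Delta_i|$ clipped to $[-1,1]$. Since $|\langle u_i,z\rangle|\le1$,
$$F_i(z):=\frac{\sigma(\langle w_i,z\rangle)-\sigma(\langle\bar w_i,z\rangle)}{|\Delta_i|}=\sigma\big(\beta_i(z)+\langle u_i,z\rangle\big)-\sigma(\beta_i(z)).$$
The estimator is unbiased, so symmetrization gives
$$\mathbb E\operatorname{err}(v,\tilde v)\lesssim\frac Wt\,\mathbb E\sup_{\phi,z}\sum_{l=1}^t g_l\,\phi(c'_{i_l})F_{i_l}(z),$$
where $\phi$ ranges over the dual unit ball. As $|F_i|\le1$, the increment of $\phi(c_i')F_i(z)$ is at most
$$|(\phi-\phi')(c_i')|+|\langle u_i,z-z'\rangle|+|\beta_i(z)-\beta_i(z')| .$$
Condition on the sample. Sudakov–Fernique bounds the expected supremum by
$$\sqrt3\Big(Tt^{1/\tau}+\sqrt t+\mathbb E\sup_z\sum_lg_l\beta_{i_l}(z)\Big).$$
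Finally,
$$\beta_i(z)=-1+\int_{-1}^1\mathbf 1\big[\langle\bar w_i,z\rangle>y|\Delta_i|\big]\,dy .$$
The $\bar w_i$ span a space of dimension at most $\min\{K,d+1\}$. For fixed $y$, the indicators therefore form a class of at most that VC dimension. So the last expectation is $\lesssim\sqrt{\min\{K,d\}\,t}$. ∎

### A.3 Proof of Theorem 4

The case $W=0$ is trivial, so we rescale to $W=1$. Gates are in *general position* if any $d+1$ of them are linearly independent. We abbreviate $\chi_{\omega_l}$ to $\chi_l$.

**Lemma A.2.** *For each $\eta>0$ and all sufficiently large $R$, there are gates $\omega_1,\dots,\omega_R$ in general position and atoms $M_1,\dots,M_R$ such that, for all $x$,*
$$\Big\|v(x)-\bar v(x)-\frac1R\sum_{l=1}^R\chi_l(x)M_l\hat x\Big\|\le\eta|\hat x| .$$

*Proof.* With $\Delta_i=w_i-\bar w_i$,
$$v(x)-\bar v(x)=\sum_{i:\,W_i>0}c_i\langle\Delta_i,\hat x\rangle\int_0^1\chi_{\bar w_i+s\Delta_i}(x)\,ds .$$
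Traverse the segments one after another, spending time $W_i$ on segment $i$. The sum becomes $\int_0^1\chi_{\omega(y)}(x)M(y)\hat x\,dy$, where $M(y)$ is the atom $c_i\Delta_i^T/W_i$ on segment $i$.

Cut $[0,1]$ into $R$ equal intervals. On each, replace $M$ and $\omega$ by their values at the midpoint. Then perturb the gates by at most $1/R$ into general position.

At most $n$ intervals contain a junction of two segments in their interior. These contribute an error of at most $2n|\hat x|/R$. On the other intervals the gate moves by at most some $\delta$ that tends to $0$ as $R\to\infty$. Its value can change only if $|\langle\bar w_i+s\Delta_i,\hat x\rangle|\le\delta|\hat x|$. The measure of the set of such $s$, multiplied by $|\langle\Delta_i,\hat x\rangle|$, is at most $2\delta|\hat x|$. These intervals thus contribute at most $2\delta|\hat x|\sum_i\|c_i\|$. ∎

The number $R$ is not controlled, so the next estimate must not depend on it.

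**Lemma A.3.** *Let $J\ge2^d$ and $R=J^{2^L}$, with $J$ and $L\ge1$ integers. Any $R$ nonzero gates can be split into $J$ groups of equal size, each with a leader among its members, as follows. If $l^*$ is the leader of $l$ and $\psi_l=\chi_l-\chi_{l^*}$, then*
$$\frac1R\sum_l|\psi_l(x)|\le C_0J^{-1/d}\qquad\text{for all }x,$$
*where $C_0\ge1$ is absolute.*

*Proof.* If $d=1$, order the gates by angle and take consecutive groups. The gates with value 1 at $x$ form an arc, so at most two groups contain a disagreement.

Let $d\ge2$, and suppose first that $R=J^2$. Let $X$ contain one input for each pattern of gate values, so that $|X|\le(J^2+1)^d$. We form the groups one at a time. Let $D(x)$ count the gates already placed that disagree with their leader at $x$.

Suppose $iJ$ gates remain. Let $\mu$ be the probability measure on $X$ proportional to $e^{D(x)/J}$. By (H2), at most $i$ balls of radius $90i^{-1/d}$ in the $\mu$-distance cover the remaining gates. (This is trivial if the radius exceeds 1.) One ball contains at least $J$ gates. Make $J$ of them a group, with any member as leader.

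The increment of $D(x)/J$ lies in $[0,1]$ and has $\mu$-mean at most $180i^{-1/d}$. Since $e^u\le1+2u$ on $[0,1]$, the sum $\sum_{x\in X}e^{D(x)/J}$ grows by a factor of at most $1+360i^{-1/d}$. At the end,
$$\frac{D(x)}J\le d\log(J^2+1)+360\sum_{i=1}^Ji^{-1/d}\lesssim J^{1-1/d},$$
because $2\le d\le\log_2J$. This proves the case $R=J^2$.

In general, apply this case with $J^{2^{L-1}}$ groups, then apply it to their leaders, and continue until $J$ leaders remain. The groups at each stage have equal size, so the final fraction of disagreements is at most the sum of the fractions at the stages. This sum is $\lesssim\sum_{i\ge0}J^{-2^i/d}\le2J^{-1/d}$, since $J^{-1/d}\le\frac12$. ∎

**Lemma A.4.** *There is an absolute $C_1\ge32$ with the following property. In the setting of Lemma A.3, let $M_l$ be atoms, $\theta=J^{-1/d}$ and $s\ge C_1J$. There are weights $\lambda_l\ge0$, at most $s$ of them nonzero, such that each group has total weight at most $2/J$ and, for all $x$,*
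$$\Big\|\sum_l\Big(\lambda_l-\frac1R\Big)\psi_l(x)M_l\Big\|\lesssim_\tau\frac{T(s\theta)^{1/\tau}+\sqrt{ds\theta}}s .$$

*Proof.* Start from $\lambda_l=1/R$. We shrink the support in rounds while maintaining
$$\sum_{l\in G}\lambda_l\le\frac2J\ \text{ for each group }G,\qquad\sum_l\lambda_l|\psi_l(x)|\le2C_0\theta\ \text{ for each }x.\tag{3}$$
Initially both inequalities hold with half the right side. Consider a round that starts with support size $N>s$ and with (3) in force. The total weight is at most 2, so $A=\{l:0<\lambda_l\le4/N\}$ has at least $N/2$ elements.

*Chaining.* Let $F\subset\mathbb R^A$ be the finite set of vectors $(\lambda_l\psi_l(x))_{l\in A}$. Apply (H1) with $\varepsilon=4^{-j}\theta$ and the uniform measure on the list of the $2|A|$ gates $l,l^*$, $l\in A$. For each $j\ge0$ this gives a set $F_j\subseteq F$ of size at most $J(30\cdot4^j)^d$. Every point of $F$ is within $\ell_1$-distance $(4/N)\,2|A|\,\varepsilon\le8\cdot4^{-j}\theta$ of $F_j$.

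Let $Z_0=F_0$. For $j\ge1$, let $Z_j$ contain, for each point of $F_j$, its difference from a nearest point of $F_{j-1}$. Since $F_j=F$ for large $j$, each element of $F$ is a finite sum with at most one term from each $Z_j$.

Every $f\in Z_j$ has $\|f\|_\infty\le8/N$ and $\|f\|_1\lesssim4^{-j}\theta$, where for $j=0$ we use (3). Therefore
$$\|f\|_p\lesssim2^{-j}\,\frac{(N\theta)^{1/p}}N\qquad(f\in Z_j,\ 1\le p\le2).\tag{4}$$
The same construction for the vectors $(\lambda_l|\psi_l(x)|)_{l\in A}$ gives sets $Z_j'$ with the same bounds.

*A large convex set.* Put $\beta_j=\sqrt{20d(j+1)}$. Let $\mathcal K$ be the set of $y\in\mathbb R^A$ such that
$$\begin{aligned}
\Big\|\sum_{l\in A}y_lf_lM_l\Big\|&\le3T\|f\|_\tau+\beta_j|f| &&(j\ge0,\ f\in Z_j),\\
|\langle y,f\rangle|&\le\beta_j|f| &&(j\ge0,\ f\in Z_j'),\\
\Big|\sum_{l\in A\cap G}y_l\lambda_l\Big|&\le2\sqrt{8/(NJ)} &&(G\text{ a group}).
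\end{aligned}$$
By Lemma A.1 and the scalar Gaussian tail bound, a Gaussian vector violates a constraint of level $j$ with probability at most $e^{-10d(j+1)}$. It violates a group constraint with probability at most $e^{-2}$, because $\sum_{A\cap G}\lambda_l^2\le8/(NJ)$. These probabilities sum to at most
$$J\Big(e^{-2}+2\sum_{j\ge0}\big(30\cdot4^je^{-10(j+1)}\big)^d\Big)\le J .$$
By (G), $\gamma(\mathcal K)\ge e^{-2J}\ge e^{-|A|/8}$.

*Partial coloring.* Since $\mathcal K$ is symmetric, $\gamma(\mathcal K+\epsilon/2)\ge e^{-|A|/8}\gamma(\mathcal K)$ for each $\epsilon\in\{\pm1\}^A$. So some point lies in at least $(2e^{-1/4})^{|A|}>e^{0.44|A|}$ of these translates. A Hamming ball of radius $|A|/10$ has at most $e^{0.33|A|}$ points. Hence two of the corresponding sign vectors $\epsilon,\epsilon'$ differ in more than $|A|/10$ coordinates.

The vector $y=(\epsilon-\epsilon')/2$ lies in $2\mathcal K\cap\{-1,0,1\}^A$. After changing its sign if necessary, at least $N/40$ of its entries equal $-1$. Replace $\lambda_l$ by $(1+y_l)\lambda_l$ for $l\in A$. The support now has size at most $39N/40$.

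*Summing over rounds.* By (4), this round changes $\sum_l\lambda_l\psi_l(x)M_l$ by at most
$$C\,\frac{T(N\theta)^{1/\tau}+\sqrt{dN\theta}}N .$$
It changes the two sums in (3) by at most $C/\sqrt{NJ}$ and $C\sqrt{d\theta/N}$. The values of $N$ decrease geometrically and exceed $s$. The accumulated changes in (3) are thus at most $C/\sqrt{sJ}$ and $C\sqrt{d\theta/s}$.

We have $s\ge C_1J$ and $s\theta\ge C_1J^{1-1/d}\ge C_12^{d-1}\ge C_1d$. For large $C_1$, these changes are at most $1/J$ and $\theta$, so (3) persists by induction. Summing the changes of the matrix in the same way gives the claim. ∎

**Lemma A.5.** *Consider finitely many gates in general position and matrices with $\|B_l\|\le\beta$. The function $\sum_l\chi_l(x)B_l\hat x$ is within $\operatorname{err}\le d\beta$ of a ReLU network. This network uses at most $d+2$ neurons for each $l$, and at most two if $B_l$ has rank at most one.*

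*Proof.* For $|u|\le1$ and $\delta>0$,
$$\frac{\sigma(\langle\omega+\delta u,\hat x\rangle)-\sigma(\langle\omega,\hat x\rangle)}\delta=\vartheta\,\langle u,\hat x\rangle$$
for some $\vartheta\in[0,1]$. We can take $\vartheta=\chi_\omega(x)$ unless $|\langle\omega,\hat x\rangle|\le\delta|\hat x|$.

If $B_l=cu^T$ with $|u|=1$, use this quotient with output weight $c$. Otherwise write $B_l=\sum_{k=1}^{d+1}(B_le_k)e_k^T$ and use one quotient for each $e_k$. These quotients share the neuron $\omega_l$.

In both cases the error of term $l$ is $B_lD\hat x$, where $D$ is diagonal with entries in $[-1,1]$. Its norm is at most $\beta|\hat x|$, and it vanishes unless $|\langle\omega_l,\hat x\rangle|\le\delta|\hat x|$. By general position, for small $\delta$ no $x$ satisfies this inequality for $d+1$ gates. ∎

*Proof (Theorem 4).* It suffices to attain each term of the minimum separately. The first is attained by $\bar v$. Put
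$$s=\lfloor t/4\rfloor,\qquad J=\Big\lfloor\frac s{C_1(d+2)}\Big\rfloor .$$

If $J<2^d$, then $t\le C^d$ and so $\kappa\gtrsim t$. The second bound is then attained by $\bar v$, and the third follows from Theorem 3.

Suppose $J\ge2^d$. Then $s\asymp t\asymp dJ$, so $\theta=J^{-1/d}\lesssim\kappa/t$. Also $\kappa\ge2^{d-1}$, which gives
$$\frac dJ\lesssim\frac{d^2}t\lesssim\frac{\sqrt\kappa}t .\tag{5}$$
Apply Lemma A.2 with $\eta=1/t$ and $R=J^{2^L}$ for large $L$, and then apply Lemma A.3. We have
$$\frac1R\sum_l\chi_lM_l=\frac1R\sum_l\chi_{l^*}M_l+\frac1R\sum_l\psi_lM_l .$$
For the second bound, drop the last sum, at a cost of $C_0\theta\lesssim\kappa/t$. For the third, replace it by $\sum_l\lambda_l\psi_lM_l$ from Lemma A.4, at a cost $\lesssim_\tau(T\kappa^{1/\tau}+\sqrt{d\kappa})/t$.

In either case, collect the terms by gate. There are $J$ leaders, with matrices of norm at most $3/J$. There are at most $s$ other gates, with matrices of rank at most one and norm at most $2/J$. Lemma A.5 converts them into at most $(d+2)J+2s\le t$ neurons, with a further error of $3d/J$. By (5), this error and $\eta$ are absorbed in either bound. Adding $\bar v$ completes the proof. ∎

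### A.4 Proofs of Theorem 5 and Corollary 6

Constants in this subsection may depend on $d$. For the lower bound we construct linear functionals such that any neuron, whatever its weights, is detected by at most one of them. We will twice use the elementary estimate
$$\sum_{j\in\mathbb Z}(1+|a-bj|)^{-2}\le4/|b|\qquad(a\in\mathbb R,\ 0<|b|\le1).\tag{6}$$

**A bump function.** Let $\varphi_0$ be smooth, radial and compactly supported in the open ball of radius $\frac12$ in $\mathbb R^d$. Choose it equal to a multiple of $|\omega|^{10}$ near $0$, scaled so that $\varphi=\partial_1^2\Delta^4\varphi_0$ has $\varphi(0)=1$. Here $\Delta$ is the Laplacian. Fourier inversion in polar coordinates gives
$$\Delta^4\varphi_0(\omega)=\int_{S^{d-1}}\Psi(\langle\xi,\omega\rangle)\,d\xi,\qquad\Psi(s)=C_d\int_{\mathbb R}|r|^{d+7}\hat\varphi_0(re_1)\cos(rs)\,dr .$$
The function $|r|^{d+7}$ is $C^8$. Eight integrations by parts therefore show that $\Psi$ and each of its derivatives are $O((1+|s|)^{-8})$.

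Put $\zeta=\Psi^{(4)}$. Since $\Psi''(s)=\frac12\int|s-\beta|\,\zeta(\beta)\,d\beta$,
$$\varphi(\omega)=\frac12\int_{S^{d-1}}\int_{\mathbb R}\xi_1^2\,|\langle\xi,\omega\rangle-\beta|\,\zeta(\beta)\,d\beta\,d\xi .\tag{7}$$
For an integer $Q\ge1$, an index $i\in\{1,\dots,Q\}^d$ and a continuous $f:\mathbb R^d\to\mathbb R$ of at most linear growth, define
$$\Lambda_i(f)=Q^2\int_{S^{d-1}}\int_{\mathbb R}\xi_1^2\,|\beta|\,f(-\xi/\beta)\,\zeta(Q\beta-\langle\xi,i\rangle)\,d\beta\,d\xi .$$
The integral converges absolutely, because $|\beta||\hat x|=\sqrt{1+\beta^2}$ at $x=-\xi/\beta$.

**Lemma A.6.** *Let $f(x)=\sigma(\langle a,x\rangle+b)$. Then $\Lambda_i(f)=|b|\,\varphi(Qa/b-i)$ if $b\ne0$, and $\Lambda_i(f)=0$ if $b=0$. In particular, $\Lambda_i(f)\neq0$ for at most one $i$.*

*Proof.* For $b\ne0$, a change of variables in (7) gives
$$\Lambda_i(|\langle a,\cdot\rangle+b|)=2|b|\,\varphi(Qa/b-i).$$
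Letting $b\to0$ gives the value $0$ for $b=0$.

Since $\varphi$ vanishes near $-i$, the functional $\Lambda_i$ annihilates constants. It also annihilates $(|\delta\langle a,\cdot\rangle+1|-1)/\delta$ for small $\delta>0$. By dominated convergence it annihilates $\langle a,\cdot\rangle$. The formula now follows from $\sigma(s)=(|s|+s)/2$. The last claim holds because the integer translates of $\varphi$ have disjoint supports. ∎

The next lemma gives coefficients that remain hard to approximate after any half of the functionals is lost.

**Lemma A.7.** *Let $q\ge1$ and $D=\{1,\dots,q\}^d$. There is $y\in[-1,1]^D$ with the following property. For every $I\subseteq D$ with $|I|\ge q^d/2$, there is $\alpha$ supported on $I$ with $\langle\alpha,y\rangle\gtrsim q^d$ such that*
$$G_\alpha(\xi,\beta):=\sum_{\iota\in D}\alpha_\iota\,\zeta(\beta-\langle\xi,\iota\rangle)$$
*satisfies $|G_\alpha(\xi,\beta)|\lesssim q^{(d-1)/2}(1+|\beta|/q)^{-5}$ on $S^{d-1}\times\mathbb R$.*

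*Proof.* Fix $I$, and let $g$ be a standard Gaussian vector in $\mathbb R^I$. Cover $S^{d-1}\times\mathbb R$ by cells $U=B(\xi_0,1/q)\times[l,l+1]\subset\mathbb R^{d+1}$. Here $l\in\mathbb Z$, and $\xi_0$ runs over a $(1/q)$-net of the sphere with $O(q^{d-1})$ points.

In the variables $(q\xi,\beta)$, all cells are translates of one cylinder. Since $|\iota|\le q\sqrt d$, the derivatives of $\zeta(\beta-\langle\xi,\iota\rangle)$ of order at most $d+1$ in these variables are $\lesssim(1+|l-\langle\xi_0,\iota\rangle|)^{-8}$ on $U$. The Sobolev embedding $H^{d+1}\subset L^\infty$ on the cylinder yields
$$\mathbb E\sup_U|G_g|^2\lesssim\sum_{\iota\in D}(1+|l-\langle\xi_0,\iota\rangle|)^{-16}\lesssim q^{d-1}(1+|l|/q)^{-14}.$$
For the last step, apply $1+|l|/q\lesssim1+|l-\langle\xi_0,\iota\rangle|$ to fourteen of the powers. Sum the other two by (6), along a coordinate in which $\xi_0$ has absolute value at least $d^{-1/2}$.

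Let $\mathcal K_I\subseteq\mathbb R^I$ be defined by the constraints
$$\sup_U|G_\alpha|\le C_d\,q^{(d-1)/2}(1+|l|/q)^{-5},$$
one for each cell. Every $\alpha\in\mathcal K_I$ satisfies the required bound on $G_\alpha$. For large $C_d$, Markov's inequality shows that each constraint fails with probability at most $\frac12(1+|l|/q)^{-4}$. These probabilities sum to $O(q^d)$. By (G),
$$\operatorname{vol}(\mathcal K_I)\ge\gamma(\mathcal K_I)\ge e^{-O(q^d)} .$$

Let $k=|I|\ge q^d/2$. The Blaschke–Santaló inequality states that a symmetric convex body $\mathcal K\subset\mathbb R^k$ and its polar satisfy $\operatorname{vol}(\mathcal K)\operatorname{vol}(\mathcal K^\circ)\le\operatorname{vol}(B_2^k)^2\le(2\pi e/k)^k$. Hence $\operatorname{vol}(\mathcal K_I^\circ)\le(C_d'/q^d)^k$. If $\mathcal K_I$ is unbounded, its polar has volume zero and the same bound holds.

Take $y$ uniform in $[-1,1]^D$. Its restriction to $I$ lies in $\frac{q^d}{4C_d'}\mathcal K_I^\circ$ with probability at most $8^{-k}$. Since $2^{q^d}8^{-q^d/2}<1$, some $y$ avoids these events for all $I$. For this $y$, each $\mathcal K_I$ contains an $\alpha$ with $\langle\alpha,y\rangle>q^d/(4C_d')$. ∎

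*Proof (Theorem 5).* **Upper bound.** For $N=1$ use the zero network. Otherwise let $K=\lceil N/2\rceil$ and $t=\lfloor N/2\rfloor$. The sphere $S^d$ has an $O(K^{-1/d})$-net of at most $K$ points. Taking these as centers gives
$$W\lesssim K^{-1/d}V_p ,\tag{8}$$
and (2) gives the upper bound.

**Lower bound: the network.** Let $Q_0=\lceil(4N)^{1/d}\rceil$, and let $L$ be the largest integer with $L\le Q_0$ and $L^{d-1}\le m$. Put $q=\lceil Q_0/L\rceil$, $Q=qL$ and $m'=L^{d-1}$. Then
$$Q^d\ge4N,\qquad Q\asymp N^{1/d},\qquad m'\asymp\min\{m,N^{1-1/d}\}.$$
Split $\{1,\dots,Q\}^d$ into the blocks $q\nu+D$, where $\nu=(\nu_1,\nu')\in\{0,\dots,L-1\}^d$. Index $m'$ of the outputs by $\nu'$, and set the others to zero. With $y$ from Lemma A.7, define
$$v_{\nu'}(x)=\frac1{\sqrt{d+1}\,Q^d}\sum_{\nu_1=0}^{L-1}\sum_{\iota\in D}y_\iota\,\sigma\Big(\frac{\langle q\nu+\iota,x\rangle}Q+1\Big).$$
Each output uses one row of blocks parallel to the first axis. Each neuron feeds one output, so $V_p\le1$ for every $p$.

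**The test functional.** Let $\tilde v$ have width at most $N$. Put $f=v-\tilde v$ and
$$\varepsilon=\sup_x\frac1{|\hat x|}\sum_{\nu'}|f_{\nu'}(x)| .$$
Call an index $i$ *free* if $\Lambda_i$ annihilates every neuron of $\tilde v$. By Lemma A.6, at most $N$ indices are not free, and a free index $q\nu+\iota$ satisfies
$$\Lambda_{q\nu+\iota}(f_{\nu'})=\frac{y_\iota}{\sqrt{d+1}\,Q^d}.$$
Call a block *good* if at least half of its indices are free. At most $2N/q^d\le L^d/2$ blocks are not good. For each good block $\nu$, take $\alpha^\nu$ from Lemma A.7, supported on its free indices. Set $\alpha^\nu=0$ for the other blocks. Then
$$\Sigma:=\sum_\nu\sum_{\iota\in D}\alpha^\nu_\iota\,\Lambda_{q\nu+\iota}(f_{\nu'})\gtrsim\frac{L^dq^d}{Q^d}=1 .\tag{9}$$

**Its norm.** By the definition of $\Lambda_i$,
$$\Sigma=Q^2\iint\sum_{\nu'}|\beta|\,f_{\nu'}(-\xi/\beta)\Big[\xi_1^2\sum_{\nu_1}G_{\alpha^\nu}\big(\xi,\,q(L\beta-\langle\xi,\nu\rangle)\big)\Big]d\beta\,d\xi .$$
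Since $|\nu|\le L\sqrt d$, we have $1+|\beta|\lesssim1+|L\beta-\langle\xi,\nu\rangle|$. By Lemma A.7, the bracket is at most a constant times
$$q^{(d-1)/2}(1+|\beta|)^{-3}\,\xi_1^2\sum_{\nu_1}(1+|L\beta-\langle\xi,\nu\rangle|)^{-2}\lesssim q^{(d-1)/2}(1+|\beta|)^{-3}$$
in absolute value. The last step is (6) with $b=\xi_1$, and the factor $\xi_1^2$ absorbs the singularity at $\xi_1=0$. This bound is uniform in $\nu'$. Moreover,
$$\sum_{\nu'}|\beta|\,|f_{\nu'}(-\xi/\beta)|\le\varepsilon\sqrt{1+\beta^2}.$$
Integrating gives $\Sigma\lesssim Q^2q^{(d-1)/2}\varepsilon$. Together with (9) and $q=Q/L$, this yields
$$\varepsilon\gtrsim L^{(d-1)/2}Q^{-(d+3)/2}\asymp\sqrt{m'}\,N^{-\frac12-\frac3{2d}} .$$

By Hölder's inequality, $\operatorname{err}_p(v,\tilde v)\ge(m')^{1/p-1}\varepsilon$. This is the claimed bound for $p\le2$. For $p>2$, run the same construction with $L=1$. ∎

*Proof (Corollary 6).* Take the network just constructed, with $N=2t$. By (8) it has a $t$-clustering with $W\lesssim t^{-1/d}$. Every network of width at most $2t$ has error $\gtrsim t^{-1/d}\Gamma_p(t)\gtrsim\Gamma_p(t)\,W$. ∎

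### A.5 Proof of Proposition 7

*Proof.* Choose $2N$ unit vectors $u_j\in\mathbb R^{d+1}$ with pairwise angles greater than $2h$, where $h\asymp_dN^{-1/d}$ and $h\le1$. Given any $N$ rays, at least $N$ of the $u_j$ make an angle greater than $h$ with all of them. Call these $u_j$ *isolated*.

For the first claim, take $w_j=u_j$ and $c_j=e_1/(2N)$, and consider the rays through the centers. Each isolated neuron adds at least $\sin(h)/(2N)$ to $W$.

For the second, take $w_j=u_j$ and $c_j=e_j/(2N)$, so that $P_j=[0,u_j/(2N)]$. Consider the rays through the neurons of $\tilde v$, and fix an isolated $u_j$. Let $z_l$ be the generators of $\tilde P_j$, let $H_j=H(P_j,\tilde P_j)$, and let $\Pi$ be the orthogonal projection onto $u_j^\perp$.

The support functions of $P_j$ and $\tilde P_j$ differ by at most $H_j$ on unit vectors. Evaluating them at $\pm e$, for $e$ in an orthonormal basis of $u_j^\perp$, gives $\sum_l|\Pi z_l|\le2dH_j$. Evaluating them at $u_j$ gives
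$$\frac1{2N}-H_j\le\sum_l\sigma(\langle z_l,u_j\rangle)\le\cot(h)\sum_l|\Pi z_l|\le2d\cot(h)\,H_j .$$
Hence $H_j\gtrsim_dh/N$. Summing over the isolated vectors completes the proof. ∎
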